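# The Averaging Property and Consistency of Generalized Isotonic Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location statistic yields two isotonic estimators, through max-min and min-max formulas. Robertson and Wright (1975) showed that, in a fixed dimension, their consistency does not require the averaging (Cauchy mean value) property. We show that this property determines the sample size needed when the dimension $\beta$ grows.

Take $n=\beta^{(\gamma+o(1))\beta}$ random design points with independent continuous coordinates, a fixed number of observations at each, and i.i.d. errors. Consider the exponent above which both estimators are consistent at a design point, for all finitely supported error laws, numbers of replicates and stochastically bounded regression functions. For a continuous location functional, this exponent is $1/2$ if the averaging property holds and $3/2$ if it does not.

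For trimmed means, an exponential design and a linear regression function, the max-min error is at least of order $\min\{1,\beta^{3/4}n^{-1/(2\beta)}\}$ when $\gamma>1$. This holds for suitably skewed errors, and for normal errors observed in triplicate when the trimming proportion is below $1/3$. For $\gamma>3/2$ the bound is sharp within a factor $(\log\beta)^{1/2}$.

*AMS subject classifications.* Primary 62G08, 62G20; secondary 62G35, 60D05.

*Key words and phrases.* Isotonic regression, consistency, Cauchy mean value property, trimmed mean, random partial order.

## 1. Introduction

Robertson and Wright (1975) estimate an isotone regression function by inserting an arbitrary location statistic into the max-min formula of isotonic least squares. Means and percentiles have the *averaging property*: the value on a pooled sample lies between the values on its two parts. Trimmed means and most other linear functions of order statistics do not (Leurgans (1981)). Robertson and Wright proved consistency in each fixed dimension without this property. This leaves open whether anything is lost statistically by giving it up.

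We answer the question as the dimension $\beta$ tends to infinity, for random designs with independent coordinates. Continuous location functionals fall into exactly two classes. With the averaging property, the critical sample size is $\beta^{(1/2+o(1))\beta}$. Without it, in the worst case over error laws and numbers of replicates, the critical sample size is $\beta^{(3/2+o(1))\beta}$, essentially the cube. The influence function does not detect the difference. Huber's estimate and the trimmed mean have the same influence function at the normal law, yet with normal errors observed in triplicate they can have different exponents.

Section 2 gives the sufficient conditions, which come from counting cells, and then the main part of the paper, a lower bound that holds against every data-dependent upper layer. The principal results are Theorems 2.4 and 2.5. Section 3 treats particular statistics and their relation to earlier work.

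## 2. Consistency

Let $M$ be a real-valued function of a finitely supported probability distribution on the line. Its value on a sample is its value at the empirical distribution. We always assume (a) through (c). Properties (d) and (e) are assumed only where stated.

(a) $M$ vanishes at the unit mass at zero.

(b) Shifting $G$ by $c$ adds $c$ to $M(G)$.

(c) $M$ is nondecreasing in the stochastic order.

(d) (*Continuity.*) On the distributions carried by any one finite set, $M$ is a continuous function of the weights.

(e) (*Averaging.*) The value of $M$ on the union of two samples lies between its values on the two samples, endpoints included.

Let $T=(0,\infty)^\beta$ with the coordinatewise order $\ll$. The *sites* $t_1,\dots,t_n$ are i.i.d. with independent standard exponential coordinates. The estimators depend on the sites only through their order, so this covers every design with independent continuous coordinates. We observe
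$$X_{ik}=m(t_i)+\xi_{ik},\qquad i\le n,\quad k\le K,$$
where the errors are i.i.d. with distribution $F$ and are independent of the sites. The objects $M$, $F$ and $K$ are fixed. All limits are taken as $\beta\to\infty$, with
$$\nu=n^{1/\beta},\qquad \log\nu/\log\beta\to\gamma\in(0,\infty).\tag{2.1}$$
We write w.h.p. for "with probability tending to one."

The isotone function $m$ may depend on $\beta$, but we require $m(t_1)$ to be bounded in probability. An example is the standardized linear function
$$m_0(y)=\beta^{-1/2}(H(y)-\beta),\qquad H(y)=y_1+\dots+y_\beta .$$

The letters $L$ and $D$ denote upper and lower layers. For a nonempty set $S$ of sites, $M\{S\}$ is the value of $M$ on the observations taken in $S$, and $G_S$ is the empirical distribution of their *errors*. The estimators are
$$\hat m(t_j)=\max_{L\ni t_j}\min_{D\ni t_j}M\{L\cap D\},\qquad \bar m(t_j)=\min_{D\ni t_j}\max_{L\ni t_j}M\{L\cap D\}.\tag{2.2}$$
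Always $\hat m\le\bar m$. An estimator is *consistent* if its error at $t_1$ tends to zero in probability.

The map $y_j\mapsto-\log(1-e^{-y_j})$ preserves the design and reverses the order. Combined with a change of sign of the observations, and the corresponding change in $M$, it interchanges the roles of $\hat m$ and $\bar m$. We call this operation *reflection*.

Let $\|\cdot\|$ be the supremum norm on distribution functions. Let $\omega(\delta)$ be the supremum of $|M(G)|$ over finitely supported $G$ carried by the support of $F$ with $\|G-F\|\le\delta$. Our centering condition is
$$\omega(\delta)\to0\quad\text{as }\delta\to0.\tag{2.3}$$
Under (d) it holds for every finitely supported $F$ with $M(F)=0$.

**THEOREM 2.1.** *Assume* (2.3).

(i) *If* (e) *holds and $\nu/\beta^{1/2}\to\infty$, then $\hat m$ and $\bar m$ are consistent.*

(ii) *If $\delta=(\beta^{3/2}\nu^{-1}\log\nu)^{1/2}\to0$, then $\hat m$ and $\bar m$ are consistent, whether or not* (e) *holds. If also $m=m_0$, both errors at $t_1$ are w.h.p. at most $\omega(3\delta)+600\delta$ in absolute value.*

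PROOF. In each part we use a partition into cells, and call a cell *large* if its expected number of sites is at least $2^\beta$. There are at most $n$ large cells. By the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities, w.h.p. every large cell contains $1+O(2^{-\beta/4})$ times its expected number of sites, and its errors have empirical distribution within $2^{-\beta/4}$ of $F$.

(i) Transform the coordinates to be standard normal and use cubes of side $b=40/\nu$. On a cube meeting the ball of radius $(2\beta)^{1/2}$ the density is at least $20^{-\beta}$, so such a cube is large. Hence w.h.p. only $o(n)$ sites lie outside large cubes.

The cubes meeting both $L$ and its complement lie in $(L-b\mathbf 1)\setminus(L+b\mathbf 1)$. The probability of this set is at most the total variation distance between $N(b\mathbf 1,I)$ and $N(-b\mathbf 1,I)$, which is at most $b\beta^{1/2}=o(1)$. The same applies to $D$. Thus w.h.p., uniformly over $S=L\cap D$,
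$$|S|\,\|G_S-F\|=o(n).\tag{2.4}$$

Fix $c$ and $a>0$, and let $D_0$ be the set of sites at which $m\le c$. Let $S$ be a largest set of the form $L\cap D_0$ with $M(G_S)>a$, or the empty set if there is none. By (2.3) and (2.4), $|S|=o(n)$ w.h.p.

The set $D_0\setminus S$ is a lower layer of the sample. Each of its nonempty upper subsets $S'$ has $M(G_{S'})\le a$, since otherwise (e) would allow us to replace $S$ by $S\cup S'$. So $\bar m\le c+a$ on $D_0\setminus S$. By exchangeability,
$$P[m(t_1)\le c,\ \bar m(t_1)>c+a]\to0.$$
Since $m(t_1)$ is bounded in probability, a finite grid of values of $c$ gives $P[\bar m(t_1)>m(t_1)+2a]\to0$. Reflection gives the lower bound for $\hat m$.

(ii) Condition on $t_1$, and put $\theta=300\delta\beta^{-1/2}$ and $t^-=(1-\theta)t_1$. Take $L=\{y:t^-\ll y\}$ and map it to the unit cube by $u_j=1-\exp(t_j^--y_j)$. The other sites then have constant intensity $n'=(n-1)e^{-H(t^-)}$. The law of large numbers and the inequality $1-e^{-\theta x}\ge\theta(1-e^{-x})$ show that w.h.p.
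$$n'\ge(\nu/3)^\beta,\qquad \textstyle\prod_j u_j(t_1)\ge(\theta/3)^\beta .$$

Cut each axis at the points $e^{-i\delta/\beta}$, $i\ge0$, and put $b=12\beta/(\delta\nu)$. A cell whose top corner has coordinate product at least $b^\beta$ has volume at least $(6/\nu)^\beta$, and so is large. By Chernoff's bound for the gamma distribution, the remaining cells have total volume at most
$$(eb\log(1/b))^\beta\le(33\,\delta\beta^{-1/2})^\beta\le3^{-\beta}(\theta/3)^\beta .$$
So w.h.p. they contain at most $2^{-\beta}n'(\theta/3)^\beta$ sites.

Let $B$ be the image of $L\cap D$, where $D\ni t_1$. It is a lower set of volume at least $(\theta/3)^\beta$. The cells meeting both $B$ and its complement lie in $e^{\delta/\beta}B\setminus e^{-\delta/\beta}B$, whose volume is $e^\delta-e^{-\delta}$ times that of $B$. Therefore w.h.p. $\|G_{L\cap D}-F\|\le3\delta$ for all such $D$, and
$$\hat m(t_1)\ge m(t^-)-\omega(3\delta).$$

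The laws of $t_1$ and $t^-$ have Kullback–Leibler divergence $O(\beta\theta^2)=o(1)$. Hence the nonnegative variable $\arctan m(t_1)-\arctan m(t^-)$ has mean $o(1)$, and $m(t_1)-m(t^-)\to0$ in probability. For $m_0$ this difference is $\theta\beta^{-1/2}H(t_1)$, which is w.h.p. at most $600\delta$.

Reflection gives $\bar m(t_1)\le m(t^+)+\omega(3\delta)$, with $m(t^+)-m(t_1)\to0$ in probability. Here
$$e^{-t_j^+}=1-(1-e^{-t_{1j}})^{1-\theta}\ge(1-\theta)e^{-t_{1j}},$$
so $m_0(t^+)-m_0(t_1)\le600\delta$ as well. ∎

Counting the cells that straddle the boundary of a layer goes back to Hanson, Pledger and Wright (1973) and to Lemma 2.6 of Robertson and Wright (1975). Normal coordinates are used for random antichains by Elvey Price and Park (2026).

We now show that the exponent $3/2$ cannot be lowered. Think of (2.2) as a game in which one player chooses $L$ and the other replies with $D$. The first player can select the errors at the minimal sites of $L$, but has almost no control over the rest. The second can offset this selection by a selection at the top of $D$. The next two lemmas make this precise. In both, $\gamma>1$.

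Put $w=e(\beta!)^{1/\beta}/\nu$, so that $\beta/\nu\le w\sim\beta/\nu\to0$. Define the *level* of a point, a diagonal shift, and a simplex by
$$z(y)=\frac{H(y)-\beta}{w},\qquad y\oplus a=y+\frac{aw}{\beta}\mathbf 1,\qquad \Delta_a(y)=\{y':y\ll y',\ z(y')\le z(y)+a\}.$$
Normalize Lebesgue measure so that $\Delta_a(y)$ has volume $a^\beta$. The mean measure $\lambda$ of the sites then has density $e^{-wz}$ on $T$. We write $\uparrow\! B$ for the upper layer generated by $B$, and put
$$h=\beta^{1/2}\log\beta,\qquad \eta=\beta^{-1/2}\log^2\beta,\qquad Q=(1+\eta)^\beta .$$A sequence is *negligible* if it is $O(\exp(-C\beta^{1/2}))$ for every $C$. For example, $e^{2h}/Q$ and $e^{2h}(1-\eta)^\beta$ are negligible.

Suppose that each site carries a *type*. The types are i.i.d. and independent of the design, type $\tau$ has probability $p_\tau$, and the number of types is at most a fixed power of $\beta$. Let $N_\tau(S)$ be the number of sites of type $\tau$ in $S$.

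Given $L$, let $U$ be the upper layer generated by the sites in $L$, and put
$$v(x)=\lambda(U\cap\{z\le x\}).$$
Given also a level $r$, define three sets of sites:

- $S_0$ consists of the sites of $L$ with $z\le r$.
- $R$ consists of the minimal elements of $S_0$.
- $S_1$ consists of $S_0$ and those sites of $L$ with $r<z\le r+1-\eta$ that lie above no other site of $L$ of level greater than $r$.

Every set between $S_0$ and $S_1$ is a lower subset of the sites of $L$.

**LEMMA 2.2.** *There is a negligible sequence $\chi$ such that w.h.p. the following holds for all $L$, all $\tau$, and all $r\in\eta\mathbb Z$ with $w|r|\le h$ and $v(r+3)\ge2^\beta$:*
$$N_\tau(S_0)\le e^{2w}p_\tau\, v(r+1+8\eta)+\chi\, v(r+3),\tag{2.5}$$
$$N_\tau(S_0\setminus R)\le e^{2w}p_\tau\, v(r+8\eta)+\chi\, v(r+3),\tag{2.6}$$
$$N_\tau(S_1)\ge e^{-2w}p_\tau\, v(r+1-8\eta)-\chi\, v(r+3).\tag{2.7}$$

PROOF. *Step 1: a short description of $U$.* Let $Z=\{y\in T:z(y)\le r+3\}$, and consider the grid of mesh $\eta w/\beta$. Start with $\Gamma=\emptyset$. As long as some grid point $g\in U\cap Z$ satisfies
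$$\lambda\big((\uparrow\! g\cap Z)\setminus\uparrow\!\Gamma\big)>Q,$$
add it to $\Gamma$. At the end $|\Gamma|\le v(r+3)/Q$. Put
$$U_0=\uparrow\!\Gamma,\qquad U_1=\big\{y\in T:\lambda\big((\uparrow\!(y\oplus\eta)\cap Z)\setminus U_0\big)\le Q\big\}.$$
There is a grid point between $y$ and $y\oplus\eta$, so $U_0\subset U\subset U_1$. Both bounds depend only on $(r,\Gamma)$. Steps 2 and 3 apply to an arbitrary such pair.

*Step 2: $U_1$ exceeds $U_0$ by at most about one level.* Let $x\in\{r,r+1\}$, and let $y\in U_1$ have $z(y)\le x$. The simplex $\Delta_{1+3\eta}(y\oplus\eta)$ lies in $Z$, where $\lambda$ has density at least $e^{-2h}$. The fraction of its volume outside $U_0$ is therefore at most
$$\chi_1=e^{2h}Q(1+3\eta)^{-\beta},$$
which is negligible.

Thus, for $\zeta$ uniform on $\Delta_{1+3\eta}(0)$, the point $(y\oplus\eta)+\zeta$ lies in $U_0$ with probability at least $1-\chi_1$. For fixed $\zeta$ this translation changes the density by a factor of at most $e^{2w}$. Fubini's theorem gives
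$$(1-\chi_1)\,\lambda(U_1\cap\{z\le x\})\le e^{2w}\lambda(U_0\cap\{z\le x+1+4\eta\}).\tag{2.8}$$

*Step 3: almost everything above a point of $U_1$ is close to $U_0$.* Let $E=U_1\cap\{z\le r+1\}$ and $y\in E$. Put
$$B=(\uparrow\!(y\oplus\eta)\cap Z)\setminus U_0,\qquad B'=B\,\cap\uparrow\!(y\oplus7\eta).$$
Map $\uparrow\!(y\oplus\eta)$ to the unit cube as in the proof of Theorem 2.1(ii). Then $\lambda$ becomes $ne^{-H(y\oplus\eta)}$ times ordinary Lebesgue measure, and $B$ becomes a lower set. Every coordinate of a point in the image of $B'$ is at least $b=1-e^{-6\eta w/\beta}$. Hence the image of $B$ contains the Minkowski sum of $[-b,0]^\beta$ and the image of $B'$.

If $B'$ is nonempty, the Brunn–Minkowski inequality yields
$$1+\eta\ge\lambda(B)^{1/\beta}\ge\lambda(B')^{1/\beta}+\nu b\,e^{-H(y\oplus\eta)/\beta}\ge\lambda(B')^{1/\beta}+(6/e-o(1))\eta .$$
Since $6/e>2$, we have $\lambda(B')\le(1-\eta)^\beta$ for large $\beta$.

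Now let $C(y)$ be the set
$$\{y':y\ll y',\ z(y')\le r+1,\ y'\oplus7\eta\notin U_0\},$$
enlarged by $\Delta_{1-\eta}(y)$ when $z(y)>r$. The shift of the displayed set by $7\eta$ lies in $B'$. Consequently
$$\lambda(C(y))\le\chi_2:=(2+e^h)(1-\eta)^\beta\qquad\text{for all }y\in E,\tag{2.9}$$
and $\chi_2$ is negligible. Call a site *exceptional* if it belongs to $C(t_j)$ for some other site $t_j\in E$.

*Step 4: a union bound.* Define
$$E_0=U_1\cap\{z\le r\},\qquad E_1=\{y\in T:z(y)\le r,\ y\oplus7\eta\in U_0\},\qquad E_2=U_0\cap\{z\le r+1-\eta\}.$$
Let $V^*$ be a power of two in $[2^\beta,2n]$, and put $\ell=\beta^2V^*/Q$. Consider all pairs $(r,\Gamma)$ with $|\Gamma|\le V^*/Q$ and $\lambda(U_0\cap Z)\le V^*$. The grid has $\exp(O(\beta\log\beta))$ points in $Z$, and there are polynomially many values of $r$. So for large $\beta$ there are at most $e^\ell$ pairs.

For each pair, the sets $E,E_0,E_1,E_2$ have $\lambda$-measure at most $2V^*$, by (2.8) and the definitions. By Bernstein's inequality, a binomial variable with mean at most $2V^*$ is within $O((\ell V^*)^{1/2})$ of its mean, except with probability $2e^{-2\ell}$. This deviation is a negligible multiple of $V^*$. Apply it to each $N_\tau(E_i)$ and to the number of sites in $E$. The latter is then at most $3V^*$.

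To count exceptional sites, reveal the sites in order. Let $I_i$ indicate that $t_i\in C(t_j)$ for some $j<i$ such that $t_j$ is among the first $3V^*$ sites to fall in $E$. Given the past, $I_i=1$ has probability at most $3V^*\chi_2/n$. So $\sum I_i$ is stochastically dominated by a binomial variable with mean $3V^*\chi_2$. The same is true when the sites are revealed in reverse order. When $E$ contains at most $3V^*$ sites, the two sums together bound the number of exceptional sites.

Sum the failure probabilities over pairs, types and values of $V^*$. Since $\ell\ge\beta^2$, the total tends to zero. Thus w.h.p., for every $V^*$ and every pair, $E$ contains at most $3V^*$ sites. Moreover, the number of exceptional sites and the deviations $|N_\tau(E_i)-p_\tau\lambda(E_i)|$ are all at most a common negligible multiple of $V^*$.

*Step 5: conclusion.* Given $L$ and $r$, take $\Gamma$ from Step 1 and $V^*$ with $v(r+3)\le V^*<2v(r+3)$.

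Since $S_0\subset E_0$ and $U_0\subset U$, (2.8) gives (2.5).

A site of $S_0\setminus R$ lies above another site of $E$, so it is exceptional or belongs to $E_1$. Since $\lambda(E_1)\le e^wv(r+7\eta)$, we obtain (2.6).

Every site in $E_2$ belongs to $L$, and it belongs to $S_1$ unless it is exceptional. Every point of $U$ with level at most $r+1-8\eta$ lies above a site $t_j\in E$. Unless that point is in $C(t_j)$, its shift by $7\eta$ is in $E_2$. By (2.9),
$$\lambda(E_2)\ge e^{-w}\big[v(r+1-8\eta)-3V^*\chi_2\big],$$
and (2.7) follows. ∎

The greedy description in Step 1 is in the manner of Kleitman and Winston (1982). Steps through small simplices were used by Bollobás and Winkler (1988) to construct long chains.

Let $\xi=(\xi_1,\dots,\xi_K)$ denote the error vector at a site, and fix a Borel set $A\subset\mathbb R^K$. Removing a proportion $s$ of the sites with $\xi\in A$ changes the error distribution to
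$$F_s(x)=\frac{E\big[(1-s1_A(\xi))\,K^{-1}\sum_k1\{\xi_k\le x\}\big]}{1-sP[\xi\in A]}.$$
Put
$$\varepsilon=\min\{1,\ \beta^{3/4}\nu^{-1/2}\}.$$

**LEMMA 2.3.** *Let $\gamma>1$, and fix $0<\sigma\le1/100$ and $0<\kappa\le1$. Then w.h.p., for every $L\ni t_1$, there is a $D\ni t_1$ such that the set $S$ of sites in $L\cap D$ has one of the following properties. The $o(\cdot)$ terms are deterministic and do not depend on $L$.*

(I) *$m_0\le m_0(t_1)+4\kappa\varepsilon$ on $S$, and all but a fraction $o(1)$ of the sites of $S$ have $\xi\in A$.*

(II) *$m_0\le m_0(t_1)+4\kappa\varepsilon$ on $S$, and $\|G_S-F_{\sigma\varepsilon}\|=o(\varepsilon)$.*

(III) *$m_0\le m_0(t_1)$ on $S$, $m_0\le m_0(t_1)-\kappa\varepsilon/4$ on all but a fraction $o(\varepsilon)$ of $S$, and $\|G_S-F\|=o(\varepsilon)$.*

PROOF. Let $J=\lceil\beta/\varepsilon\rceil$. Partition the line into the points $F^{-1}(i/J)$, $0<i<J$, and the open intervals that remain. The type of a site records the cells containing its $K$ errors and whether $\xi\in A$. There are polynomially many types, and for $s\le1/2$ each open cell has $F_s$-mass at most $2/J$. Hence, for any $V>0$,
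$$\sum_\tau\big|N_\tau(S)-p_\tau(1-s1_A(\tau))V\big|=o(\varepsilon V)\quad\text{implies}\quad\|G_S-F_s\|=o(\varepsilon).\tag{2.10}$$

Put $z_1=z(t_1)$ and $k=\kappa\varepsilon\beta^{1/2}/w$. A rise of $k$ levels increases $m_0$ by $\kappa\varepsilon$. Since $\gamma>1$ and $\varepsilon^2\nu=\min\{\nu,\beta^{3/2}\}$, we have
$$k\to\infty,\qquad \beta/k\ge\varepsilon,\qquad w=o(\varepsilon),\qquad \varepsilon^{-1}\beta^{1/2}\log^4\beta=o(k).\tag{2.11}$$
W.h.p. $w|z_1|\le h/2$, and then every level $x$ within $4k$ of $z_1$ has $w|x|\le h$. By Markov's inequality, w.h.p.
$$\#\{i:t_i\ll t_1,\ z(t_i)\ge z_1-a\}\le(1.01a)^\beta\qquad\text{for }a=k\text{ and }a=0.4k.\tag{2.12}$$
We work on these events and that of Lemma 2.2, and fix $L\ni t_1$.

*Choice of a level.* Let $x_0\in[z_1-k,z_1+3k]$ satisfy $v(x_0)\ge2^\beta$. For $i\ge0$, let $\varphi_i$ be the increment of $\log v$ over $[x_0+i/4,\ x_0+(i+1)/4]$. Call $i$ *steep* if
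$$\varphi_i>\Theta:=\varepsilon\beta^{1/2}/\log^3\beta .$$
Since $v\le n$, at most $\Theta^{-1}\log n$ indices are steep, and this is $o(k)$ by (2.11).

Start at $i=0$, and move forward to a steep index whenever there is one among the next nine. The process stops at an index $i=o(k)$ that is either zero or steep, and whose nine successors are not steep. Interval number $i+1$ contains at least a constant multiple of $1/\eta$ disjoint intervals $[r+1-8\eta,\ r+1+8\eta]$ with $r\in\eta\mathbb Z$. On one of them the increment of $\log v$ is $O(\eta\Theta)=o(\varepsilon)$.

Fix that $r$ and put $V=v(r+1)$. Then $V\ge v(x_0)$, $x_0-1\le r\le x_0+o(k)$, and
$$v(r+1\pm8\eta)=(1+o(\varepsilon))V,\qquad v(r+3)\le e^{\sqrt\beta}\,V,\qquad v(r+8\eta)\le e^{-\min(\varphi_0,\Theta)}V.\tag{2.13}$$
By Lemma 2.2 there are numbers $d_\tau\ge0$ with $\sum d_\tau=o(\varepsilon V)$ such that
$$\begin{gathered}N_\tau(S_0)\le p_\tau V+d_\tau,\qquad N_\tau(S_1)\ge p_\tau V-d_\tau,\\ N_\tau(S_0\setminus R)\le e^{-\min(\varphi_0,\Theta)}p_\tau V+d_\tau.\end{gathered}\tag{2.14}$$

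Let $P_1$ be the set of sites of $L$ below $t_1$, including $t_1$. If $S'$ is a lower subset of the sites of $L$, then $S'\cup P_1$ is the set of sites in $L\cap D$ for some $D\ni t_1$.

*Case 1: some site of $L$ has level below $z_1-k$.* Take $x_0=z_1-k/3$. The simplex above that site gives
$$v(x_0)\ge e^{-h}(2k/3)^\beta\ge(0.6k)^\beta.$$
Choose $S'$ between $S_0$ and $S_1$ with each $N_\tau(S')$ as close as possible to $p_\tau V$. By (2.14) the total discrepancy is $o(\varepsilon V)$. All sites of $S'$ have level at most $z_1-k/4$. By (2.12),
$$|P_1\setminus S'|\le(0.41k)^\beta=o(\varepsilon V).$$
So $S=S'\cup P_1$ satisfies (III), by (2.10) with $s=0$.

*Case 2: no site of $L$ has level below $z_1-k$.* Now $|P_1|\le(1.01k)^\beta$ and $v(z_1-k)=0$. The simplex above $t_1$ gives $v(z_1+3k)\ge e^{-h}(3k)^\beta$. Thus the continuous function $v$ rises from $(2k)^\beta$ to $(5k/2)^\beta$ within at most $4k$ levels. Covering this range by at most $17k$ intervals of length $1/4$, we find $x_0$ with
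$$v(x_0)\ge(2k)^\beta,\qquad \varphi_0\ge\frac{\beta\log(5/4)}{17k}\ge\frac{\varepsilon}{80}.$$
For this $x_0$ we have $e^{-\min(\varphi_0,\Theta)}\le1-\sigma\varepsilon$, and all sites of $S_1$ have level at most $z_1+4k$.

Let $R_A$ be the set of sites of $R$ with $\xi\in A$. If $|R_A|\ge(3k/2)^\beta$, then $S=R_A\cup P_1$ satisfies (I).

Otherwise $|R_A|+|P_1|=o(\varepsilon V)$. Choose $S'$ between $S_0$ and $S_1$ with each $N_\tau(S')$ as close as possible to $p_\tau(1-\sigma\varepsilon1_A(\tau))V$. By the three inequalities in (2.14), the total discrepancy is at most $|R_A|+o(\varepsilon V)$. So $S=S'\cup P_1$ satisfies (II), by (2.10). ∎

Say that an exponent $\gamma$ *suffices* for $M$ if $\hat m$ and $\bar m$ are both consistent for every sequence $n$ satisfying (2.1), every $K$, every finitely supported $F$ with $M(F)=0$, and all isotone $m$ with $m(t_1)$ bounded in probability. The *critical exponent* $\gamma^*(M)$ is the infimum of the numbers $\gamma_0\ge0$ such that every $\gamma>\gamma_0$ suffices.

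**THEOREM 2.4.** *Let $M$ satisfy* (a) *through* (d). *Then*
$$\gamma^*(M)=\begin{cases}1/2&\text{if $M$ has the averaging property,}\\ 3/2&\text{otherwise.}\end{cases}$$
*In the second case, after a reflection if necessary, there are $K$, a finitely supported $F$ with $M(F)=0$, and $c>0$ with the following property. If $m=m_0$ and $1<\gamma<3/2$, then $\hat m(t_1)\le m_0(t_1)-c$ w.h.p.*

The next result concerns a given error law and supplies the rate.

**THEOREM 2.5.** *Let $M$ satisfy* (a) *through* (c). *Suppose that, as $\|G-F\|\to0$ through finitely supported $G$,*
$$M(G)=\int\psi\,dG+o(\|G-F\|),\tag{2.15}$$
*where $\psi$ has bounded variation and $\int\psi\,dF=0$. Suppose also that there are a Borel set $A\subset\mathbb R^K$ and $c_0>0$ such that*
$$b:=K^{-1}E\Big[1_A(\xi)\sum_k\psi(\xi_k)\Big]>0\tag{2.16}$$
*and*

(2.17) *$M\le-c_0$ on every sample obtained by pooling $K$-tuples of which a fraction at least $1-c_0$ belong to $A$.*

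*Let $m=m_0$. There are constants $c,C>0$ such that, if $\gamma>1$, then w.h.p.*
$$m_0(t_1)-\hat m(t_1)\ge c\,\min\{1,\ \beta^{3/4}n^{-1/(2\beta)}\},$$
*and, if $\gamma>3/2$, then w.h.p.*
$$m_0(t_1)-\hat m(t_1)\le C\,\beta^{3/4}n^{-1/(2\beta)}(\log\nu)^{1/2}.$$

PROOFS. We first record what Lemma 2.3 gives when $m=m_0$. In cases (I) and (II), properties (b) and (c) imply
$$M\{S\}\le m_0(t_1)+4\kappa\varepsilon+M(G_S).\tag{2.18}$$
In case (III), add one to the errors at the sites where $m_0>m_0(t_1)-\kappa\varepsilon/4$, and let $G'$ be the resulting empirical distribution. Then
$$\|G'-F\|=o(\varepsilon),\qquad M\{S\}\le m_0(t_1)-\kappa\varepsilon/4+M(G').\tag{2.19}$$
An upper bound for $M\{S\}$ that is valid in all three cases is an upper bound for $\hat m(t_1)$.

Consider Theorem 2.5. We have $\int\psi\,dF_s\le-bs$ and $\|F_s-F\|\le2s$ for $s\le1/2$. Choose $\sigma\le1/100$ so that the remainder in (2.15) is at most $b\|G-F\|/6$ whenever $\|G-F\|\le3\sigma$. For large $\beta$ we then have:

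- in case (I), $M(G_S)\le-c_0\le-c_0\varepsilon$;
- in case (II), $M(G_S)\le-b\sigma\varepsilon+b\sigma\varepsilon/2+o(\varepsilon)\le-b\sigma\varepsilon/3$;
- in case (III), $M(G')=o(\varepsilon)$.

Taking $8\kappa=\min\{1,c_0,b\sigma/3\}$ in (2.18) and (2.19) proves the lower bound. Since (2.15) implies $\omega(\delta)=O(\delta)$, the upper bound follows from Theorem 2.1(ii).

We turn to Theorem 2.4. By Theorem 2.1, $\gamma^*\le3/2$ always, and $\gamma^*\le1/2$ under (e).

To see that $\gamma^*\ge1/2$, let $\gamma<1/2$, $K=1$ and $m=m_0$. Let $F$ have two atoms a unit distance apart, with $M(F)=0$. The expected number of other sites that are comparable with $t_1$ and have $|m_0(t_i)-m_0(t_1)|\le1$ is at most
$$2n\beta^{\beta/2}/\beta!\le2(e\nu\beta^{-1/2})^\beta\to0.$$
So w.h.p. all observations above $t_1$ are at least $X_{11}$, and all those below are at most $X_{11}$. Using the layers generated by $t_1$ in (2.2) gives $\hat m(t_1)=\bar m(t_1)=X_{11}$. Neither estimator is consistent.

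Finally, suppose that (e) fails. After a reflection if necessary, there are samples $x$ and $y$ on whose union $M$ exceeds its values on both. Let $G_0$ and $G_1$ be their empirical distributions, and put $G_u=(1-u)G_0+uG_1$. By (d), the function $u\mapsto M(G_u)$ has a largest maximizer $u^*$, and $0<u^*<1$. Put $F=G_{u^*}$, and shift both samples so that $M(F)=0$.

Let $K$ be the length of $x$, and let $A=\{x\}\subset\mathbb R^K$. Then $\pi=P[\xi\in A]>0$, and for small $\sigma>0$,
$$F_\sigma=\frac{F-\sigma\pi G_0}{1-\sigma\pi}=G_{u},\qquad\text{where } u=\frac{u^*}{1-\sigma\pi}\in(u^*,1).$$
Thus $M(G_0)<0$ and $M(F_\sigma)<0$.

If $1<\gamma<3/2$, then $\varepsilon=1$ for large $\beta$. All the distributions in (2.18) and (2.19) are carried by one finite set. By (d), we have $M(G_S)=M(G_0)+o(1)$ in case (I), $M(G_S)=M(F_\sigma)+o(1)$ in case (II), and $M(G')=o(1)$ in case (III). With $8\kappa=\min\{1,|M(G_0)|,|M(F_\sigma)|\}$, we conclude that w.h.p.
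$$\hat m(t_1)\le m_0(t_1)-\kappa/5.$$
Hence $\gamma^*\ge3/2$. ∎

## 3. Examples

**EXAMPLE 3.1.** The mean, the percentiles and Huber's estimate (defined as the smallest root of its estimating equation) have property (e). Condition (2.3) holds for the mean when the errors are bounded and centered. It holds for the others when the corresponding parameter of $F$ is unique and equal to zero. In these cases both estimators are consistent whenever $\gamma>1/2$.

Jordan, Mühlemann and Ziegel (2019) describe the optimization problems solved by estimators of this kind. For the mean in a fixed dimension, Han, Wang, Chatterjee and Samworth (2019) and Deng and Zhang (2020) give risk bounds. For growing dimension and bounded observations, Gamarnik and Gaudio (2019) prove consistency of least squares in integrated square when $\beta^{-2}\log n\to\infty$. The scale $\beta^{1/2}n^{-1/\beta}$ appears in Brightwell's (1992) lower bound for the relative width of a random order. We know of no earlier result on growing dimension for statistics without property (e).

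**EXAMPLE 3.2.** For $0<\alpha<1/2$, the trimmed mean
$$M(G)=(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}G^{-1}(u)\,du$$
satisfies (a) through (d). Let $F$ be continuous, with trimmed mean zero and unique percentiles $q_-<q_+$ of orders $\alpha$ and $1-\alpha$. Let $[x]$ denote $x$ truncated to $[q_-,q_+]$, and let $W=\int[x]\,dF(x)$ be the Winsorized mean. Then (2.15) holds with the familiar influence function (Huber (1981))
$$\psi(x)=([x]-W)/(1-2\alpha).$$

To check the remainder, let $j(u)$ be $u$ truncated to $[\alpha,1-\alpha]$. Then
$$(1-2\alpha)M(G)=\int\{j(F(x))-j(G(x))\}\,dx.$$
The integrand is bounded by $\|G-F\|$. It equals $(F-G)1_{(q_-,q_+)}$ except where $F$ is within $\|G-F\|$ of $\alpha$ or $1-\alpha$, and the length of that set tends to zero.

Suppose that $W<0$ and that $F$ gives positive mass to $(W,0)$. Take $K=1$ and $A=(W,q]$, with $q<0$ chosen so that $F(A)>0$. Since $\psi>0$ on $A$, (2.16) holds. A sample with less than a fraction $\alpha$ of its values above $q$ has trimmed mean at most $q$, which gives (2.17).

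Thus, for $m=m_0$ and without replication, the max-min trimmed mean is inconsistent for $1<\gamma<3/2$. For $\gamma>3/2$ its error is w.h.p. of size $\beta^{3/4-\gamma/2+o(1)}$. Because $W=\alpha(q_-+q_+)$, this covers every $F$ whose density is strictly increasing between the two percentiles. By reflection, the same conclusions hold for $\bar m$ and the reflected regression function when the density is strictly decreasing there, as it is for exponential errors.

Robertson and Wright trim an integer number of observations from each end. On a sample of size $N$ whose empirical distribution is near $F$, this changes $M$ by $O(1/N)$. All the samples used to prove Theorem 2.5 have size exponential in $\beta$, and the verification of (2.17) for such samples is unchanged. So the conclusions of this example and the next apply to their version as well.

**EXAMPLE 3.3.** Symmetry of the errors, assumed in Example 3.4 of Robertson and Wright (1975), does not remove the difficulty. Let $F$ be standard normal, $\alpha<1/3$ and $K=3$. Now $W=0$ and $q_-=-q_+$. For $B\ge q_+$, put
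$$A=(-\infty,-B]\times[q_+,q_++1]^2 .$$
On $A$ we have $\sum_k\psi(\xi_k)=q_+/(1-2\alpha)>0$, which gives (2.16).

Choose $c_0<\alpha$ with $(1-c_0)/3>\alpha$. Any sample of the kind described in (2.17) satisfies
$$(1-2\alpha)M\le-B\{(1-c_0)/3-\alpha\}+q_++1,$$
so (2.17) holds when $B$ is large.

For $m=m_0$ and $1<\gamma<3/2$, the isotonized trimmed mean $\hat m$ is therefore inconsistent. On the same data the isotonized Huber estimate with cutoff $q_+$ is consistent, although the two statistics have the same influence function at $F$.

**EXAMPLE 3.4.** The loss is due to formula (2.2) and not to the parameter being estimated. Let $F$ be as in the first paragraph of Example 3.2, and let $\hat q_u$ be the estimator $\hat m$ built from the percentile of order $u$. Such estimators are studied by Mösching and Dümbgen (2020) and Henzi, Ziegel and Gneiting (2021). Put
$$\tilde m=(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}\hat q_u\,du .$$
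This estimator is isotone.

If $\gamma>1/2$, Theorem 2.1(i) shows that $\hat q_u(t_1)-m(t_1)\to F^{-1}(u)$ in probability at each continuity point of $F^{-1}$. Since $\hat q_u$ is nondecreasing in $u$, upper and lower Riemann sums show that $\tilde m$ is consistent. Isotonizing first and trimming afterward thus restores the exponent $1/2$.

Three questions remain. We do not know whether the factor $\log\nu$ in Theorem 2.1(ii) is needed. Lemma 2.3 uses $\gamma>1$, so although the critical exponent is determined, inconsistency without property (e) is not proved in the range $1/2\le\gamma\le1$. Finally, our lower bound does not cover the trimmed mean with symmetric errors and a single observation at each site.
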